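# Zeroth-Order Policy Gradient from Human Feedback Converges Globally at the Brownian Laggard Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

*Zeroth-Order Policy Gradient* (ZPG) optimizes a policy from human comparisons with no reward model. Its known guarantee is stationarity, and its analysis counts disagreement among evaluators as pure error. For softmax policies stationarity says little, since every nearly deterministic policy is nearly stationary. This paper asks what disagreement does on these plateaus. We show that it makes unmodified ZPG converge globally, and we determine the rate. In tabular MDPs with state coverage, $A$ actions and initial logits bounded by $B$, the error of the last iterate above any fixed tolerance decays as $(B^2/T)^{\gamma}$, up to logarithms, for every $\gamma<\gamma_A$. Here $\gamma_A$ is the tail exponent of the time that one of $A$ Brownian motions needs to take the lead: $\gamma_2=1/2$, $\gamma_3=3/8$, and $\gamma_A=\Theta(\log A/A)$. The exponent is sharp and depends on neither the horizon $H$ nor the link function. Under the Bradley–Terry model the prefactor is $2^{O(H)}$, which is also unavoidable. A perfect panel of evaluators can need $e^{\Omega(B)}$ trajectories where a finite panel needs $\widetilde O(B^2)$.

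## 1 Introduction

*Reinforcement Learning from Human Feedback* (RLHF) usually fits a reward model to comparisons and then optimizes it (Christiano et al., 2017). Direct methods such as DPO (Rafailov et al., 2023) skip the fitting, but their derivation needs deterministic transitions. Zhang and Ying (2024) proposed ZPG as a direct method for stochastic MDPs. It perturbs the policy parameter in a random direction and asks a panel of $M$ evaluators to compare trajectories from the two policies. It then moves along that direction in proportion to the estimated value difference.

**Stationarity and Softmax Policies.** Zhang and Ying prove that a random iterate of ZPG has a small gradient, and they leave global convergence open. Their experiments use tabular softmax policies and report the last iterate. For this class the difference matters. A policy whose best action trails by $B$ in logit can have a gradient of order $e^{-B}$ and be nearly the worst policy available. Exact policy gradient is very slow to leave such plateaus (Mei et al., 2020b; Li et al., 2023).

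**The Role of the Panel.** In the existing bound a larger panel is always better. On a plateau, however, the two trajectories being compared can have equal returns. A perfect panel then reports a tie, and ZPG does not move. A finite panel reports a small random preference, and ZPG moves *every* logit, including those of actions that it never samples. This suggests the following question:

> *Does the evaluators' disagreement carry ZPG to a globally optimal policy, and at exactly what rate?*

### 1.1 Main Contributions

Run $A$ independent Brownian motions on the line, with the first starting behind. The probability that it has never led by time $t$ decays as $t^{-\gamma_A}$. This *laggard exponent* was studied by ben-Avraham et al. (2003). We show that it is the convergence exponent of ZPG.

- **Global convergence (Theorem 1).** For every $\gamma<\gamma_A$ and every tolerance $\epsilon$, ZPG with one trajectory pair per iteration satisfies
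$$
\mathbb E\big[(V^*-V(\pi_{\theta_T})-\epsilon)_+\big]=\widetilde O\Big(C^H\,\mathrm{poly}(d,L,1/\rho,1/\epsilon)\,(B^2/T)^{\gamma}\Big).
$$
Here $d$ is the number of parameters, $L$ is a constant of the link function, $\rho$ is the state coverage, and $C=C(A,\gamma)$. No regularizer, projection or restart is used.
- **The exponent is sharp (Theorem 2).** No choice of hyper-parameters gives a better exponent in $B^2/T$. With a perfect panel, the dependence on $B$ becomes exponential.
- **The horizon dependence is sharp (Theorem 3).** For every choice of hyper-parameters, ZPG can need $2^{\Omega(H)}$ iterations with two actions.

The initial probability of an optimal action can be of order $e^{-2B}$, so the cost is only polylogarithmic in the inverse of that probability. To our knowledge, this is the first global guarantee for unmodified ZPG with softmax policies.

### 1.2 Related Work

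**Zeroth-Order RLHF.** The guarantees of Zhang and Ying (2024, 2025) concern stationarity. Liu et al. (2026) and Chen et al. (2026) obtain global guarantees for constrained RLHF with different update rules, respectively primal-dual and log-barrier. Hoy et al. (2026) show that evolution strategies perform a random walk along flat directions. We determine how fast such a walk solves an MDP.

**Softmax Policy Gradient.** Exact policy gradient converges asymptotically under state coverage (Agarwal et al., 2021). The $O(1/T)$ rate of Mei et al. (2020a) depends on the smallest probability that the run ever gives to an optimal action. Li et al. (2023) show that the resulting time can be doubly exponential in the horizon. Known remedies change the algorithm, through natural gradients or log-barriers (Agarwal et al., 2021), other parameterizations (Mei et al., 2020b; Labbi et al., 2026), or modified updates (Mei and Osband, 2026). Added noise is known to escape strict saddles (Jin et al., 2017), but on a softmax plateau the Hessian is exponentially small too.

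**Random Walks in Cones.** Exit times from cones are understood for Brownian motion (DeBlassie, 1987; Bañuelos and Smits, 1997) and for centered random walks (Denisov and Wachtel, 2015). Bounding passage-time moments by powers of harmonic functions is a classical method (Aspandiiarov et al., 1996), and we follow it. Our process also has a non-vanishing drift along hyperplanes inside the cone, which needs a further idea.

## 2 Preliminaries

**Episodic RL:** The state set $\mathbb S$ is finite. Each state $s$ has a step index $h(s)\in\{1,\dots,H\}$ and at most $A$ actions. An episode starts at a state drawn from $P_0$. After action $a$ at $s$, it moves to a state $s'$ of larger index with probability $P(s'|s,a)$, and it terminates with the remaining probability. The return $r(\tau)$ of a trajectory is the sum of its rewards $r(s,a)$, and any two possible returns differ by at most $H$.

We use $V^\pi(s),Q^\pi(s,a),V^*(s),Q^*(s,a)$ in the usual way. The averages over $P_0$ are $V(\pi)$ and $V^*$. The probability that an episode of $\pi$ visits $s$ is $\omega^\pi(s)$.

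**Policy Parameterization:** The parameter $\theta\in\mathbb R^d$ has one logit per state-action pair, and $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. A *leader* at $s$ is an action with the largest logit.

**Human Feedback:** Each evaluator independently prefers $\tau_1$ to $\tau_0$ with probability $\sigma(r(\tau_1)-r(\tau_0))$. The link function $\sigma$ is known and strictly increasing, with $\sigma(0)=1/2$. We put $\Delta=\min\{\sigma(-H),1-\sigma(H)\}$.

**The Laggard Exponent:** For $k\ge2$ and $z\in\mathbb R^k$, define the lag of the first coordinate and the cone on which it is positive:
$$
\Lambda(z)=\max_{a\ge2}z_a-z_1,\qquad \mathcal K=\{z:\Lambda(z)>0\}.
$$
Since $\mathcal K$ is a connected Lipschitz cone, the results of DeBlassie (1987) and Bañuelos and Smits (1997) give a number $\gamma_k>0$ such that standard Brownian motion satisfies
$$
\lim_{t\to\infty}t^{\gamma_k}\,\mathbb P_z(\text{no exit from }\mathcal K\text{ by time }t)=\phi(z),\qquad z\in\mathcal K. \tag{1}
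$$
The limit $\phi$ is positive and harmonic in $\mathcal K$, homogeneous of degree $2\gamma_k$, and vanishes continuously on $\partial\mathcal K$. On the unit sphere it is the principal Dirichlet eigenfunction. We set $\phi=0$ outside $\mathcal K$.

An extra competitor can only delay the exit, so $\gamma_k$ is non-increasing in $k$. The values $\gamma_2=1/2$ and $\gamma_3=3/8$ appear in ben-Avraham et al. (2003), who also argue heuristically that $\gamma_A\sim\log A/A$. Appendix E proves this order.

**Proposition 1.** $\gamma_A=\Theta(\log A/A)$.

**Problem and Notations:** We bound $\mathrm{Gap}(\theta)=V^*-V(\pi_\theta)$ at the last iterate. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm otherwise. We write $x_\pm=\max\{\pm x,0\}$, and $e_a$ is a coordinate vector.

## 3 Zeroth-Order Policy Gradient with Softmax Policies

We study the algorithm of Zhang and Ying (2024) without change.

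> **Algorithm 1 (ZPG).** *Parameters:* $\theta_0$, learning rate $\alpha$, perturbation distance $\mu$, number of pairs $N$, panel size $M$. For $t=0,\dots,T-1$:
>
> 1. Draw $v_t$ uniformly from the unit sphere of $\mathbb R^d$.
> 2. For $n=1,\dots,N$, draw $\tau_{n,0}\sim\pi_{\theta_t}$ and $\tau_{n,1}\sim\pi_{\theta_t+\mu v_t}$ independently.
> 3. Let $p_{t,n}$ be the fraction of $M$ evaluators who prefer $\tau_{n,1}$, clipped to $[\Delta,1-\Delta]$.
> 4. Set $Y_t=\frac1N\sum_n\sigma^{-1}(p_{t,n})$ and $\theta_{t+1}=\theta_t+\eta Y_tv_t$, where $\eta=\alpha d/\mu$.

We specify the learning rate through $\eta$.

**Drift and Diffusion:** The mean update of a logit is proportional to the probability of its action, as in any softmax policy gradient. Its variance is not, because $v_t$ is isotropic. An action that has fallen behind therefore diffuses freely, and the feedback acts on it only once it nears the lead.

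## 4 Theoretical Analysis: Rate of Convergence

### 4.1 Assumptions

**Assumption 1.** The inverse $\sigma^{-1}$ is defined on $[\Delta,1-\Delta]$, and there $L^{-1}|p-q|\le|\sigma^{-1}(p)-\sigma^{-1}(q)|\le L|p-q|$.

Zhang and Ying (2024) assume the upper bound. Both bounds hold for the Bradley–Terry, probit and Weibull models, with $L\le4e^H$ for Bradley–Terry. The assumption implies $L\ge2H$ and $|Y_t|\le L$.

**Assumption 2.** $\omega^\pi(s)\ge\rho>0$ for every policy $\pi$ and state $s$.

This holds when $P_0(s)\ge\rho$ for all $s$, the usual condition in analyses of softmax policy gradient. It says nothing about which *actions* the policy tries.

### 4.2 Convergence Rate and Sample Complexity

Both assumptions are in force below.

**Theorem 1.** *Fix $A\ge2$ and $0<\gamma<\gamma_A$. There are constants $c_0,C>0$, depending only on $A$ and $\gamma$, with the following property. Given $\epsilon\in(0,1)$ and $T\ge3$, put $\delta=\epsilon/(8A^2)^H$. Let $M$ be the smallest odd integer with $M\ge16L^2/\delta^2$, and choose*
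$$
N=1,\qquad \mu=\frac{c_0\delta}{H^2},\qquad \eta=\frac{c_0\,\rho\mu\delta^3}{dH^3L^2\log(dT)}.
$$
*Write $\kappa=\eta^2/(4dM^2L^2)$. Then for every $B\ge1$ and every $\theta_0$ with $\|\theta_0\|_\infty\le B$,*
$$
\mathbb E\big[(\mathrm{Gap}(\theta_T)-\epsilon)_+\big]\le C^H\left(\frac{(B+\log(T/\kappa))^2}{\kappa T}\right)^{\gamma}.
$$

The lower bounds hold for **all** values of $N,M,\mu,\eta,T$. They use an initial logit gap
$$
B\ge 4\mu+\eta L+2\log(8NT). \tag{2}
$$
For the hyper-parameters of Theorem 1, the right side is $2\log T+O(1)$.

**Theorem 2.** *Consider the $A$-armed bandit with rewards $(1,0,\dots,0)$ and $\theta_0=(-B,0,\dots,0)$, where $B$ satisfies (2). For a constant $c>0$ depending only on $A$,*
$$
\mathbb P\big(\mathrm{Gap}(\theta_T)\ge3/4\big)\ge c\,\min\Big\{1,\Big(\frac{B^2}{\eta^2L^2T}\Big)^{\gamma_A}\Big\}.
$$
*If the panel is perfect, meaning that $p_{t,n}$ is the true preference probability, then $\theta_T=\theta_0$ with probability at least $3/4$.*

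**Theorem 3.** *For every $H\ge5$ there is an MDP with $H$ states, two actions and $\rho=1/(2H)$ with the following property. Whenever $B$ satisfies (2), some $\theta_0$ with $\|\theta_0\|_\infty=B$ gives*
$$
\mathbb P\big(\mathrm{Gap}(\theta_T)\ge1/3\big)\ge 3/4-CTe^{-cH},
$$
*where $c,C>0$ are absolute constants.*

**Insights behind the Convergence Rate:** Up to logarithms, Theorem 1 bounds the expected gap by
$$
\underbrace{\epsilon}_{\text{Estimation Error}}+\underbrace{C^H}_{\text{Sequential Escapes}}\cdot\underbrace{\big(B^2/\kappa T\big)^{\gamma}}_{\text{Laggard Probability}}.
$$
The number $\kappa$ is a lower bound on the variance that the panel injects into each logit per iteration. The last factor is the chance that an optimal action has not yet diffused to the lead. A state can be corrected reliably only after its successors are. By then its logits have spread out, so each of the $H$ steps multiplies the time by a constant. The exponent does not deteriorate.

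Since $1/\kappa=O(d^3H^{10}L^{10}\log^2(dT)/(\rho^2\delta^{12}))$, Theorem 1 gives the following sample complexity.

**Corollary 1.** *For every $\gamma<\gamma_A$, ZPG attains $\mathbb E[\mathrm{Gap}(\theta_T)]\le2\epsilon$ with*
$$
T=\widetilde O\Big(\frac{C^Hd^3L^{10}B^2}{\rho^2\epsilon^{12+1/\gamma}}\Big)\text{ iterations and }\ TMN=\widetilde O\Big(\frac{C^Hd^3L^{12}B^2}{\rho^2\epsilon^{14+1/\gamma}}\Big)\text{ human queries,}
$$
*where $C$ depends only on $A$ and $\gamma$.*

Theorem 2 forces $T=\Omega(\epsilon^{-1/\gamma_A})$, because $B\ge\eta L$. The exponent of $1/\epsilon$ is therefore $1/\gamma_A+O(1)=\Theta(A/\log A)$ at every horizon.

**Remarks on Perfect Panels and Exact Gradients.** On the bandit of Theorem 2 with $\mu,\eta L\le1$, a perfect panel needs $NT=e^{\Omega(B)}$ pairs, while Corollary 1 needs $\widetilde O(B^2)$. Vanilla REINFORCE with exact rewards also needs $e^{\Omega(B)}$ samples there, since it does not move until it samples the first arm.

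Li et al. (2023, Theorem 1) give a three-action MDP, with effective horizon of order $H$ and a uniform initial state. From the uniform policy, and for step sizes of order at most $H^{-2}$, exact policy gradient needs $|\mathbb S|^{2^{\Omega(H)}}$ iterations on it to reach a gap of $0.07$. This MDP is acyclic apart from an absorbing state with zero reward. Reading the discount as termination puts it in our setting with $\rho=1/|\mathbb S|$. ZPG with Bradley–Terry feedback therefore reaches the same expected gap in $\widetilde O(2^{O(H)}|\mathbb S|^5)$ iterations.

### 4.3 Technical Challenges and Proof Novelties

**Classic Proof of Global Convergence:** The usual argument bounds the gap by the gradient norm divided by the probability of the optimal action. Under ZPG the logits diffuse, so this probability can become exponentially small in $\sqrt t$. We instead bound the time until the optimal action leads, and we show that the state then stays near-optimal.

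**Drift inside the Cone:** A power of $\phi$ is a Lyapunov function for free diffusion. When two suboptimal actions are nearly tied for the lead, however, the drift between them overwhelms the noise and may hold them together. We minimize the Lyapunov function over bounded transfers between the suboptimal logits. At the minimizer, nearby logits have equal partial derivatives, so the drift between them cancels exactly.

**Propagation over the Horizon:** A union bound over successor states would cost $|\mathbb S|^H$. We attach a stopping time to each path of states and bound the loss by the probability mass of unfinished paths. The $\gamma$-th moment of these times, measured in accumulated variance, grows by a constant factor per step.

## 5 Conclusion

With tabular softmax policies and state coverage, the disagreement of a finite panel makes ZPG globally convergent. The convergence exponent is the Brownian laggard exponent. For a fixed number of actions under the Bradley–Terry model, the dependence on the horizon is $2^{\Theta(H)}$.

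**Limitations and Future Directions.** These results characterize ZPG. They do not make it the best tabular algorithm, since natural and regularized policy gradient avoid the factor $2^{\Omega(H)}$ given reward access. The polynomial factors in Corollary 1 are not optimized, and the endpoint $\gamma=\gamma_A$ is not covered. The lower bounds start from a non-uniform policy. We do not treat parameters shared between states or steps. We also do not treat the block-coordinate variant of ZPG, because Lemma 1(a) uses the rotation invariance of $v_t$.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan (2021). On the theory of policy gradient methods. *JMLR* 22.
- S. Aspandiiarov, R. Iasnogorodski, M. Menshikov (1996). Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant. *Ann. Probab.* 24.
- R. Bañuelos, R. Smits (1997). Brownian motion in cones. *Probab. Theory Related Fields* 108.
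- F. Barthe, C. Roberto (2003). Sobolev inequalities for probability measures on the real line. *Studia Math.* 159.
- D. ben-Avraham, B. Johnson, C. Monaco, P. Krapivsky, S. Redner (2003). Ordering of random walks: the leader and the laggard. *J. Phys. A* 36.
- H. Bondell, B. Reich (2008). Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics* 64.
- L. Caffarelli (1987). A Harnack inequality approach to the regularity of free boundaries, Part I. *Rev. Mat. Iberoam.* 3.
- W. Chen, X. Huang, D. Ding, S. Paternain (2026). Provable zeroth-order safe exploration for reinforcement learning from human feedback. arXiv:2611.07561.
- P. Christiano et al. (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
- R. D. DeBlassie (1987). Exit times from cones in $\mathbb R^n$ of Brownian motion. *Probab. Theory Related Fields* 74.
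- D. Denisov, V. Wachtel (2015). Random walks in cones. *Ann. Probab.* 43.
- A. Flaxman, A. Kalai, H. B. McMahan (2005). Online convex optimization in the bandit setting. *SODA*.
- W. Hoy, B. Wang, X. Pan (2026). Matching accuracy, different geometry: evolution strategies vs GRPO in LLM post-training. arXiv:2604.01499.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan (2017). How to escape saddle points efficiently. *ICML*.
- S. Labbi, D. Tiapkin, P. Mangold, E. Moulines (2026). Beyond softmax and entropy. arXiv:2601.12604.
- T. Lattimore (2026). A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547.
- G. Li, Y. Wei, Y. Chi, Y. Chen (2023). Softmax policy gradient methods can take exponential time to converge. *Math. Program.* 201; arXiv:2102.11270.
- Q. Liu, A. Kline, E. Wei (2026). Policy gradient primal-dual method for safe reinforcement learning from human feedback. arXiv:2604.19024.
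- J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans (2020a). On the global convergence rates of softmax policy gradient methods. *ICML*.
- J. Mei et al. (2020b). Escaping the gravitational pull of softmax. *NeurIPS*.
- J. Mei, I. Osband (2026). Delightful gradients accelerate corner escape. arXiv:2605.11908.
- M. Muller (1956). Some continuous Monte Carlo methods for the Dirichlet problem. *Ann. Math. Statist.* 27.
- R. Rafailov et al. (2023). Direct preference optimization. *NeurIPS*.
- Q. Zhang, L. Ying (2024). Zeroth-order policy gradient for reinforcement learning from human feedback without reward inference. arXiv:2409.17401.
- Q. Zhang, L. Ying (2025). Sign-SZPO: provable preference-based reinforcement learning with an unknown link function. arXiv:2506.03066.

## Appendix A. Proof Backbone for Theorem 1

Appendices A and B use the hyper-parameters of Theorem 1. The constants $c,C>0$ may change between lines and depend only on $A$ and $\gamma$. They do not depend on $c_0$, which is taken small at the end. Note that $H\mu$, $\eta L$, $\alpha H$ and $\kappa$ are all at most $c_0$.

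Let $\mathcal F_t$ be the history before $v_t$ is drawn, and let $\mathbb E_t=\mathbb E[\cdot|\mathcal F_t]$. Put $\xi_t=\theta_{t+1}-\theta_t$ and $b_t=\mathbb E_t\xi_t$, so that $\|\xi_t\|\le\eta L$. Every state is reachable, so the returns-to-go from any one state lie in an interval of length $H$.

**Lemma 1 (One Step of ZPG).** *Let $\pi=\pi_{\theta_t}$.*

*(a) For every $s$ we have $\sum_ab_t(s,a)=0$, and*
$$
b_t(s,a)=\alpha\,\omega^\pi(s)\,\pi(a|s)\big(Q^\pi(s,a)-V^\pi(s)+\varepsilon_{s,a}\big)\quad\text{with }|\varepsilon_{s,a}|\le\delta.
$$

*(b) There is an $\mathcal F_t$-measurable $\kappa_t\in[\kappa,\eta^2L^2]$ with $\|\mathbb E_t[\xi_t\xi_t^\top]-\kappa_tI\|\le4H\mu\kappa_t$.*

**Lemma 2 (Cone Function).** *Let $2\le k\le A$ and $f=\phi^{\gamma/\gamma_k}$. The following hold on $\mathcal K$.*

*(a) For $a,a'\ge2$, we have $\partial_1f\le0\le\partial_af$, and $z_a>z_{a'}$ implies $\partial_af\ge\partial_{a'}f$.*

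*(b) $\operatorname{tr}\nabla^2f\le-cf/\Lambda^2$, and $\|\nabla^jf\|\le Cf/\Lambda^j$ for $j=1,2,3$.*

*(c) $f\le C\|z\|^{2\gamma}$ and $f/\Lambda^2\ge c\|z\|^{2\gamma-2}$.*

For $R>0$ and $J\subseteq\{1,\dots,k\}$, let $Z_J$ be the set of vectors $\sum_{i<j}w_{ij}(e_i-e_j)$ with $i,j\in J$ and $|w_{ij}|\le R$. Their entries are at most $AR$ in absolute value. The next lemma adapts the tying of nearby coordinates familiar from the OSCAR penalty (Bondell and Reich, 2008).

**Lemma 3 (Pooling).** *Let $F$ be continuously differentiable near $y-Z_J$. Suppose that for $a,a'\in J$, $z_a>z_{a'}$ implies $\partial_aF(z)\ge\partial_{a'}F(z)$. If $z$ minimizes $F$ on $y-Z_J$, then $\partial_aF(z)=\partial_{a'}F(z)$ for all $a,a'\in J$ with $|y_a-y_{a'}|<2R$.*

### A.1 Proof of Lemma 1

Let $\pi'=\pi_{\theta_t+\mu u}$ with $\|u\|\le1$. Passing from $\pi$ to $\pi'$ multiplies each action probability by a factor in $[e^{-2\mu},e^{2\mu}]$. It therefore multiplies each trajectory probability by a factor within $\lambda=4H\mu$ of one.

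*Part (b).* Assumption 1 gives $1/2-\Delta\ge\sigma(H)-1/2\ge H/L\ge1/(2M)$. As $M$ is odd, the clipped frequency is at least $1/(2M)$ away from $1/2$. Hence $1/(2ML)\le|Y_t|\le L$.

Let $m$ be the second moment that $Y_t$ would have if both trajectories came from $\pi$, and put $\kappa_t=\eta^2m/d$. Then $|\mathbb E_t[Y_t^2|v_t]-m|\le\lambda m$. Part (b) follows from $\mathbb E[v_tv_t^\top]=I/d$.

*Part (a).* Let $\tilde r(\tau)$ be the mean of $Y_t$ when $\tau$ is compared with a trajectory from $\pi$. Clipping does not increase the distance to the true preference probability, so
$$
|\tilde r(\tau)-r(\tau)+V(\pi)|\le L/(2\sqrt M)\le\delta/8 .
$$
Put $G(\theta')=\mathbb E_{\tau\sim\pi_{\theta'}}\tilde r(\tau)$. By the divergence theorem (Flaxman et al., 2005), with $u$ uniform on the unit ball,
$$
b_t=\eta\,\mathbb E_v[G(\theta_t+\mu v)v]=\alpha\,\mathbb E_u\nabla G(\theta_t+\mu u).
$$
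Adding a constant to all logits of $s$ leaves $G$ unchanged, so $\sum_ab_t(s,a)=0$.

A trajectory visits $s$ at most once, so differentiating its probability gives
$$
\partial_{s,a}G(\theta_t+\mu u)=\omega^{\pi'}(s)\pi'(a|s)\Big(\mathbb E_{\pi'}[\tilde r\mid (s,a)\in\tau]-\mathbb E_{\pi'}[\tilde r\mid s\in\tau]\Big).
$$
By the Markov property, the bracket is within $\delta/4$ of $Q^{\pi'}(s,a)-V^{\pi'}(s)$. That difference is within $2\lambda H$ of $Q^\pi(s,a)-V^\pi(s)\in[-H,H]$. The prefactor is within relative error $\lambda$ of $\omega^\pi(s)\pi(a|s)$. Thus
$$
|\varepsilon_{s,a}|\le\lambda H+2(2\lambda H+\delta/4)=20H^2\mu+\delta/2\le\delta.\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

*Monotonicity.* The probability in (1) is unchanged by adding a constant to all coordinates. It is non-decreasing in $z_a$ for $a\ge2$ and non-increasing in $z_1$. The same holds for $\phi$.

Two coordinates $a,a'\ge2$ of the Brownian motion $W$ enter the event only through
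$$
\max\{W_a,W_{a'}\}=\tfrac12(W_a+W_{a'})+\tfrac12|W_a-W_{a'}|.
$$
The last term is a reflected Brownian motion, independent of the sum and of the other coordinates. Reflected Brownian motions can be coupled monotonically. So $\phi$ is non-decreasing in $|z_a-z_{a'}|$ when the sum and the other coordinates are fixed. This proves (a).

*Derivatives.* Write $\Lambda=\Lambda(z)$. The ball of radius $\Lambda/2$ about $z$ lies in $\mathcal K$. Interior estimates for positive harmonic functions give $\|\nabla^j\phi\|\le C\phi/\Lambda^j$, and the chain rule transfers these bounds to $f$.

We also need a reverse gradient bound, of a type due to Caffarelli (1987). The function $\phi$, extended by zero, is subharmonic on $\mathbb R^k$. It vanishes on the ball of radius $\Lambda/2$ about $z+2\Lambda e_1$, which lies in the ball of radius $3\Lambda$ about $z$. On the larger ball $\phi\le\phi(z-6\Lambda e_1)$, by monotonicity and shift invariance. The mean value inequality gives $\phi(z)\le(1-6^{-k})\phi(z-6\Lambda e_1)$. Therefore
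$$
6^{-k}\phi(z)\le\int_0^{6\Lambda}-\partial_1\phi(z-te_1)\,dt\le C\Lambda\,|\partial_1\phi(z)|.
$$
The last step is Harnack's inequality for the non-negative harmonic function $-\partial_1\phi$. With $\beta=\gamma/\gamma_k\in(0,1)$, we obtain
$$
\operatorname{tr}\nabla^2f=-\beta(1-\beta)f\|\nabla\phi\|^2/\phi^2\le-cf/\Lambda^2 .
$$
This proves (b).

*Size.* By homogeneity we may take $\|z\|=1$, and the first bound in (c) is then immediate. Let $a$ attain the maximum in $\Lambda(z)$, and put $n=(e_a-e_1)/\sqrt2$. The half-space $\{\langle\cdot,n\rangle>0\}$ lies in $\mathcal K$, and $\langle z,n\rangle=\Lambda/\sqrt2\in(0,1]$.

The unit ball about $z'=z+(1-\Lambda/\sqrt2)n$ lies in that half-space. Harnack's inequality on this ball gives $\phi(z)\ge c\Lambda\phi(z')$. The point $z'$ lies in the compact subset $\{\|z'\|\le2,\ \Lambda(z')\ge1\}$ of $\mathcal K$, so $\phi(z')\ge c$. Hence $f/\Lambda^2\ge c\Lambda^{\beta-2}\ge c$. $\blacksquare$

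### A.3 Proof of Lemma 3

Write $z=y-\sum_{i<j}w_{ij}(e_i-e_j)$, and put $w_{ji}=-w_{ij}$ and $p=\nabla F(z)$. By optimality, $p_i>p_j$ implies $w_{ij}=R$ for $i,j\in J$.

Suppose that $p_a>p_{a'}$. Then $w_{aa'}=R$, and $z_a\ge z_{a'}$ by hypothesis. Every other $j\in J$ has $p_a>p_j$ or $p_j>p_{a'}$. In the first case $w_{aj}=R$, and in the second $w_{a'j}=-R$. Either way $w_{aj}\ge w_{a'j}$. Therefore
$$
y_a-y_{a'}=z_a-z_{a'}+2w_{aa'}+\sum_{j\ne a,a'}(w_{aj}-w_{a'j})\ge2R.\qquad\blacksquare
$$

## Appendix B. Proof of Theorem 1

At every state, number the actions so that action $1$ maximizes $Q^*(s,\cdot)$. Call $t$ a *contact time* of $s$ if action $1$ is a leader at $s$ at time $t$, or if $b_t(s,1)<0$. This event belongs to $\mathcal F_t$. Define
$$
R=2\log\frac{B+T}{\kappa},\qquad \Gamma_t=(B+R)^2+\sum_{j<t}\kappa_j,\qquad \nu=\frac{\alpha\rho\delta^2}{4A},\qquad t_c=\lceil4H/\nu\rceil .
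$$
The process $\Gamma_t$ measures time by accumulated variance. Let $D_t(s)=\max_a\big(Q^*(s,a)-Q^{\pi_{\theta_t}}(s,a)\big)$ be the loss downstream of $s$. The next two lemmas are proved in Sections B.1 and B.2.

**Lemma 4 (Escape).** *Fix a state $s$ and a stopping time $S\le T$. Let $S^+$ be the smaller of $T$ and the first contact time of $s$ at or after $S$. Then $\mathbb E\,\Gamma_{S^+}^\gamma\le C\,\mathbb E\,\Gamma_S^\gamma$.*

**Lemma 5 (Capture).** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following holds for all $s$, $t_0$ and $w$. If $t_0$ is a contact time of $s$ and $D_t(s)+\delta\le w$ for all $t\in[t_0,T]$, then*
$$
V^*(s)-V^{\pi_{\theta_t}}(s)\le8Aw\qquad\text{for all }t\in[t_0+t_c,T].
$$

*Stopping times along paths.* A *path* $\mathbf p$ is a sequence of states with increasing indices. Define $S(\emptyset)=0$ and
$$
S(s,\mathbf p)=t_c+\inf\{t\ge S(\mathbf p):t\text{ is a contact time of }s\}.
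$$
Our parameters give $t_c\eta^2L^2\le20Ac_0\le1\le\Gamma_0$, so $t_c$ further iterations at most double $\Gamma$. Applying Lemma 4 once for each state of $\mathbf p$ gives $\mathbb E\,\Gamma^\gamma_{S(\mathbf p)\wedge T}\le C^H\Gamma_0^\gamma$. Since $\Gamma_T\ge\kappa T$,
$$
\mathbb P(S(\mathbf p)>T)\le C^H\big(\Gamma_0/(\kappa T)\big)^\gamma\quad\text{for every path }\mathbf p. \tag{3}
$$

*Backward induction.* Let $\Pi_s$ be the law of the path that starts at $s$ and takes uniformly random actions. Put $\chi_t(s)=\Pi_s\{\mathbf p:S(\mathbf p)>t\}$. This is a function of the run of ZPG, and it is non-increasing in $t$. With $K=8A^2$ and $n=H-h(s)+1$, we claim that on $\mathcal E$,
$$
V^*(s)-V^{\pi_{\theta_t}}(s)\le K^{n}\big(\delta+H\chi_t(s)\big)\quad\text{for all }t\le T. \tag{4}
$$

Assume (4) for all states of larger index, and fix $t$. If $s$ has no contact time in $[0,t-t_c]$, then $\chi_t(s)=1$ and (4) is trivial. Otherwise let $t_0$ be the last such time. Then $S(s,\mathbf p)>t$ holds exactly when $S(\mathbf p)>t_0$. If $s$ has $k$ actions, this gives
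$$
\chi_t(s)=\frac1k\sum_a\sum_{s'}P(s'|s,a)\,\chi_{t_0}(s').
$$
For $j\in[t_0,T]$, the induction hypothesis and the monotonicity of $\chi$ now yield
$$
D_j(s)+\delta\le K^{n-1}\big(2\delta+AH\chi_t(s)\big)\le AK^{n-1}\big(\delta+H\chi_t(s)\big).
$$
Lemma 5, with $w$ equal to the right side, proves (4).

*Conclusion.* Since $K^H\delta=\epsilon$, inequality (4) gives
$$
(\mathrm{Gap}(\theta_T)-\epsilon)_+\le H\mathbf 1_{\mathcal E^c}+HK^H\sum_sP_0(s)\chi_T(s).
$$
Take expectations and apply (3) to each path. The theorem follows because $B+R\le C(B+\log(T/\kappa))$. $\blacksquare$

### B.1 Proof of Lemma 4

If $s$ has one action, then $S^+=S$. Otherwise let $x_t\in\mathbb R^k$ be its logits. In this proof $\xi=x_{t+1}-x_t$ and $b=\mathbb E_t\xi$.

We begin with two estimates. Let $a$ be a leader at time $t$. Suppose that a vector $p$ satisfies $(p_j-p_a)b_j\le0$ for every $j$ with $x_{t,a}-x_{t,j}<2R$. By Lemma 1(a), every other $j$ has $|b_j|\le2\alpha He^{-2R}$. Since $\sum_jb_j=0$,
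$$
\langle p,b\rangle=\sum_j(p_j-p_a)b_j\le C\|p\|e^{-2R}. \tag{5}
$$
Also, $\|x_t\|_\infty\le B+T$ for $t\le T$. So every $z$ within distance $CR$ of $x_t$ satisfies
$$
\|z\|e^{-2R}\le C(B+T)(1+R)e^{-2R}\le C\kappa^2\le Cc_0\kappa_t. \tag{6}
$$

**Step 1: the logits grow diffusively.** Let $W_t$ be the minimum of $\|z\|^2$ over $z\in x_t-Z_{\{1,\dots,k\}}$, and let $z$ be the minimizer. By Lemma 3, inequality (5) applies to $p=2z$. Together with (6) and Lemma 1(b), it gives
$$
\mathbb E_tW_{t+1}\le\mathbb E_t\|z+\xi\|^2\le W_t+C\kappa_t.
$$
The variable $\Gamma_{t+1}\ge\Gamma_t$ is $\mathcal F_t$-measurable, and concavity gives $\gamma\kappa_t\Gamma_{t+1}^{\gamma-1}\le\Gamma_{t+1}^\gamma-\Gamma_t^\gamma$. Hence $W_t\Gamma_t^{\gamma-1}-C\Gamma_t^\gamma$ is a supermartingale for $t\le T$. As $W_0\le A\Gamma_0$, optional stopping gives $\mathbb E[W_S\Gamma_S^{\gamma-1}]\le C\,\mathbb E\,\Gamma_S^\gamma$.

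Now use $W^\gamma\le\Gamma^\gamma+W\Gamma^{\gamma-1}$, together with $\|x_S\|\le\sqrt{W_S}+CR$ and $R^2\le\Gamma_S$. We obtain
$$
\mathbb E\|x_S\|^{2\gamma}\le C\,\mathbb E\,\Gamma_S^\gamma. \tag{7}
$$

**Step 2: a supermartingale until contact.** Let $J=\{2,\dots,k\}$ and $y_t=x_t-(AR+3)e_1$. For a small constant $c_1>0$, define
$$
F(z,\Gamma)=f(z)+c_1(\Gamma+\|z\|^2)^\gamma,\qquad \Phi_t=\min_{z\in y_t-Z_J}F(z,\Gamma_t).
$$
Suppose that $S\le t<S^+$. Then $\Lambda(x_t)>0$ and $b_1\ge0$. Thus $\Lambda\ge3$ on $y_t-Z_J$ and $\Lambda\ge2$ on $y_{t+1}-Z_J$, so $\Phi_t$ and $\Phi_{t+1}$ are defined. Let $z$ attain $\Phi_t$. Then $\Phi_{t+1}\le F(z+\xi,\Gamma_t+\kappa_t)$. Write $q=f(z)/\Lambda(z)^2$ and $p=\nabla_zF(z,\Gamma_t)$.

On the segment from $z$ to $z+\xi$, both $f$ and $\Lambda$ stay within constant factors of their values at $z$, by Lemma 2(b). Taylor's theorem with third-order remainder, Lemma 1(b) and Lemma 2(b) give
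$$
\mathbb E_tf(z+\xi)-f(z)-\langle\nabla f(z),b\rangle\le\frac{\kappa_t}2\operatorname{tr}\nabla^2f(z)+C(H\mu+\eta L)\kappa_tq\le(-c+Cc_0)\kappa_tq .
$$
For the second term of $F$, concavity of $u\mapsto u^\gamma$ gives
$$
\mathbb E_t(\Gamma_t+\kappa_t+\|z+\xi\|^2)^\gamma-(\Gamma_t+\|z\|^2)^\gamma\le\gamma(\Gamma_t+\|z\|^2)^{\gamma-1}\big(2\langle z,b\rangle+C\kappa_t\big).
$$
Here $(\Gamma_t+\|z\|^2)^{\gamma-1}\le\|z\|^{2\gamma-2}\le Cq$ by Lemma 2(c). Adding the two bounds,
$$
\mathbb E_t\Phi_{t+1}-\Phi_t\le\langle p,b\rangle+(-c+Cc_0+Cc_1)\kappa_tq . \tag{8}
$$

It remains to bound $\langle p,b\rangle$. Let $a\in J$ be a leader. By Lemmas 2(a) and 3, $p_j=p_a$ for every $j\in J$ with $x_{t,a}-x_{t,j}<2R$. Moreover $p_1\le p_a$, because $\partial_1f\le\partial_af$ and $z_1<z_a$. As $b_1\ge0$, inequality (5) applies.

Lemma 2 and $\Lambda(z)\le2\|z\|$ give $\|p\|\le C\|z\|q$. So (5) and (6) give $\langle p,b\rangle\le Cc_0\kappa_tq$. For small $c_1$ and $c_0$, the right side of (8) is therefore negative.

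Optional stopping and Lemma 2(c) now give
$$
c_1\mathbb E[\Gamma_{S^+}^\gamma;S<S^+]\le\mathbb E[\Phi_S;S<S^+]\le C\,\mathbb E\big[\Gamma_S^\gamma+\|x_S\|^{2\gamma}\big].
$$
Inequality (7) finishes the proof. $\blacksquare$

### B.2 Proof of Lemma 5

Fix $s$, with logits $x_t$ and action probabilities $\pi_a$ at time $t$. Put $g_a=V^*(s)-Q^*(s,a)\in[0,H]$ and $\ell_t=\sum_a\pi_ag_a$. Every number $Q^*(s,a)-Q^{\pi_{\theta_t}}(s,a)$ lies in $[0,D_t(s)]$. Hence $V^*(s)-V^{\pi_{\theta_t}}(s)\le\ell_t+D_t(s)$, and Lemma 1(a) becomes
$$
b_t(s,a)=\omega\pi_aq_a,\qquad \omega\ge\alpha\rho,\qquad |q_a|\le2H,\qquad |q_a-(\ell_t-g_a)|\le D_t(s)+\delta. \tag{9}
$$

**The event $\mathcal E$.** For every state, consider the process $\ell_t$. Consider also the processes $x_{t,a'}-\max_{a\in G}x_{t,a}$, where $G$ is a nonempty set of actions and $a'\notin G$. There are at most $2^Ad$ processes in total. Let $\zeta=\delta/(8H)$. Each process has increments at most $2H\eta L\le\zeta/2$ in absolute value.

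Let $\mathcal E$ be the event that every such process $X$ satisfies
$$
\sum_{j=t}^{t'-1}(X_{j+1}-\mathbb E_jX_{j+1})\le\frac\nu2(t'-t)+\frac\zeta2\qquad\text{for all }0\le t<t'\le T.
$$
By Azuma's inequality, each of these conditions fails with probability at most
$$
\exp\Big(-\frac{\nu\zeta}{32H^2\eta^2L^2}\Big)=(dT)^{-1/(1024Ac_0)}.
$$
So $\mathbb P(\mathcal E^c)\le1/T$ for small $c_0$.

On $\mathcal E$ we have a *barrier principle*. Suppose that $X_{t_1}\le u$, and that the drift $\mathbb E_jX_{j+1}-X_j$ is at most $-\nu$ at every $j\in[t_1,t)$ with $X_j>u$. Then $X_t\le u+\zeta$. Indeed, after the last time at which $X\le u$, the next step adds at most $\zeta/2$, and the remaining steps together add at most $\zeta/2$.

**Step 1: a set of good actions.** At time $t_0$ some leader $a$ has $g_a\le Aw$. This is clear if action $1$ leads. Otherwise $b_{t_0}(s,1)<0$, so $\ell_{t_0}<w$ by (9), and a leader has probability at least $1/A$.

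At most $A-1$ of the gaps $g_a$ are positive. So one of the $A$ intervals $(u,u+3w]$, with $u=Aw+3iw$ and $0\le i<A$, contains none of them. Fix this $u\le4Aw-3w$, and put $G=\{a:g_a\le u\}$.

**Step 2: the good actions keep the lead.** This step resembles the control of logit differences in Lattimore (2026). For $a'\notin G$, put $X^{a'}_t=x_{t,a'}-\max_{a\in G}x_{t,a}$, so that $X_{t_0}^{a'}\le0$. We show by induction on $t\in[t_0,T]$ that $X_t^{a'}\le\zeta$ for all $a'\notin G$.

Consider a time $j$ at which the claim holds. The top action $a$ of $G$ then has $\pi_a\ge e^{-\zeta}/A\ge1/(2A)$. By (9) and the choice of $u$, we have $q_{a'}\le q_a-w$. If $X_j^{a'}>0$, its drift is at most
$$
\omega\pi_a\big(e^{X_j^{a'}}q_{a'}-q_a\big)\le\omega\pi_a(-w+4\zeta H)\le-\frac{\alpha\rho\delta}{4A}\le-\nu.
$$
The barrier principle completes the induction. In particular, throughout $[t_0,T]$ some $a\in G$ has $\pi_a\ge1/(2A)$.

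**Step 3: the loss becomes small.** The gradient of $\ell$ in the logits has entries $\pi_a(g_a-\ell)$. Let $m$ be its norm. By (9) and the Cauchy–Schwarz inequality,
$$
\langle\nabla\ell,b_t(s,\cdot)\rangle\le-\omega m(m-w).
$$
If $\ell_t>u+4Aw$, Step 2 gives $m\ge2w$, so this inner product is at most $-2\alpha\rho\delta^2$. The second-order Taylor remainder of $\ell$ is at most $CH\eta^2L^2\le\alpha\rho\delta^2$. Thus $\ell$ has drift at most $-\nu$ whenever it exceeds $u+4Aw$.

On $\mathcal E$, $t_c$ consecutive steps of this kind would lower $\ell$ by more than $H$, which is impossible. So $\ell\le u+4Aw$ at some time in $[t_0,t_0+t_c]$. By the barrier principle, $\ell_t\le u+4Aw+\zeta$ from then until $T$. Adding $D_t(s)\le w$ gives the bound $8Aw$. $\blacksquare$

## Appendix C. Proof of Theorem 2

Constants in this section depend only on $A$. If $\Lambda(\theta_t)\ge B/2$, then by (2) both sampled policies give action $1$ probability at most $e^{2\mu-B/2}\le1/(8NT)$.

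With a perfect panel, $Y_t=0$ until action $1$ is sampled. A union bound over the $2NT$ samples proves the last claim of the theorem.

*Reduction to a random walk.* For a finite panel, couple the run with a run $\bar\theta_t$ on the bandit whose rewards are all zero. The two runs agree until action $1$ is sampled. In the second run the $Y_t$ are i.i.d. and independent of the directions and the sampled actions.

Let $E$ be the event that $\Lambda(\bar\theta_t)>B/2$ for all $t\le T$. Condition on all directions and labels of the second run. On $E$, action $1$ is then sampled with probability at most $1/4$. Hence
$$
\mathbb P(\mathrm{Gap}(\theta_T)\ge3/4)\ge\tfrac34\,\mathbb P(E).
$$

*Embedding in Brownian motion.* We use the walk on spheres (Muller, 1956). Let $W$ be a Brownian motion in $\mathbb R^A$, started at $\theta_0$ and independent of the $Y_t$. Put $S_0=0$, and let $S_{t+1}$ be the first time from $S_t$ on at which $\|W-W_{S_t}\|=\eta|Y_t|$. Then $(W_{S_t})$ has the law of $(\bar\theta_t)$.

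Let $U$ be the first time at which $\Lambda(W)\le B/2$, and let $u=C_1\eta^2L^2T$ with $C_1\ge1$. Then $\mathbb P(E)\ge\mathbb P(U>u)-\mathbb P(S_T>u)$.

The time $U$ is distributed as the exit time from $\mathcal K$ of a Brownian motion started at $-(B/2)e_1$. By (1) and scaling,
$$
\mathbb P(U>u)\ge cC_1^{-\gamma_A}\min\Big\{1,\Big(\frac{B^2}{\eta^2L^2T}\Big)^{\gamma_A}\Big\}. \tag{10}
$$
Since $B\ge\eta L$ and $\gamma_A\le1/2$, the right side is at least $c(C_1T)^{-1/2}$.

On the other hand, $S_T/(\eta L)^2$ is stochastically dominated by a sum of $T$ independent exit times from the unit ball. These have an exponential moment, so $\mathbb P(S_T>u)\le2^Te^{-cC_1T}$. For a large constant $C_1$, this is at most half of the right side of (10) for every $T\ge1$. $\blacksquare$

## Appendix D. Proof of Theorem 3

Constants in this section are absolute.

**The instance.** Number the states $1,\dots,H$ backwards from the end of the episode. Action *stop* terminates with reward $0$. Action *go* moves from $j$ to $j-1$ with reward $0$, except that at state $1$ it terminates with reward $1$. The initial state is $H$ with probability $1/2$ and is uniform otherwise. Thus $V^*=1$, and Assumption 2 holds with $\rho=1/(2H)$.

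Initially every *go* has logit $-B$ and every *stop* has logit $0$. Put
$$
u_j(t)=\big(\theta_t(j,\textit{go})-\theta_t(j,\textit{stop})+B\big)/\sqrt2 .
$$
These are the displacements of $\theta_t$ along $H$ orthonormal directions. Call state $j$ *open* if $u_j\ge B/(2\sqrt2)$, and *closed* otherwise.

At a closed state, both sampled policies choose *go* with probability at most $1/(8NT)$. Modify the run by forcing *stop* at closed states. Each modified trajectory meets at most one closed state, so the two runs agree up to time $T$ with probability at least $3/4$. We study the modified run.

**Two symmetries.** Let $S_j$ be the first time at which states $1,\dots,j$ are all open, so that $S_1\le S_2\le\cdots$. Before $S_j$, every episode starting from a state $i\ge j$ has return $0$. Episodes starting below $j$ do not visit those states. So before $S_j$, the conditional law of $Y_t$ does not involve the logits or the perturbations at states $i\ge j$.

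Put $z=(u_{H-3},\dots,u_H)\in\mathbb R^4$, and put $w_j=(u_j,z)\in\mathbb R^5$ for $j\le H-4$. Rotation invariance of $v_t$ gives two facts.

1. Before $S_j$, the increment of $w_j$ given the past is rotation invariant. Hence every non-negative superharmonic function of $w_j$, stopped at $S_j$, satisfies the supermartingale inequality.
2. For $j\ge2$, the law of $w_j(S_{j-1})$ on $\{S_{j-1}<\infty\}$ is rotation invariant. Indeed, $w_j(0)=0$. Applying one rotation to the $w_j$-components of all the $v_t$ changes neither $S_{j-1}$ nor the feedback before it.

**Contraction.** Let $m_j=\mathbb E[\|z(S_j)\|^{-1};S_j<\infty]$, and define
$$
\Psi(u,z)=\frac1{\|z\|}-c_2\frac{(u_-)^3}{(u^2+\|z\|^2)^2}.
$$
The first term has Laplacian $-\|z\|^{-3}$. The fraction in the second term is twice continuously differentiable off the origin, homogeneous of degree $-1$, and at most $\|z\|^{-1}$. Its Laplacian is therefore at most $C\|z\|^{-3}$ in absolute value.

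So for a small $c_2\in(0,1/2)$, the function $\Psi$ is positive and superharmonic where $z\ne0$. It tends to $+\infty$ as $z\to0$, and with that value on $\{z=0\}$ it is superharmonic on $\mathbb R^5$.

At time $S_j$ we have $u_j>0$, and so $\Psi=\|z\|^{-1}$. Optional stopping, Fatou's lemma and the two facts give
$$
m_j\le\mathbb E[\Psi(w_j(S_{j-1}));S_{j-1}<\infty]=(1-c)\,m_{j-1}.
$$
The equality holds because both terms of $\Psi$ are homogeneous of degree $-1$ and have finite, nonzero averages over the unit sphere.

To bound $m_1$, let $S'\le S_1$ be the first time at which $\|w_1\|\ge B/(2\sqrt2)$. All returns are zero before $S'$, so $w_1(S')$ has a rotation invariant law. Since $\|z\|^{-1}$ is superharmonic,
$$
m_1\le\mathbb E[\|z(S')\|^{-1};S'<\infty]\le C/B.
$$

**Conclusion.** We have $\|z(t)\|\le\eta Lt\le Bt$. Therefore
$$
\mathbb P(S_{H-4}\le T)\le BT\,m_{H-4}\le CTe^{-cH}.
$$
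If $S_{H-4}>T$ and the two runs agree, then some state is closed at time $T$. The value of state $H$ is then at most $1/8$, so $\mathrm{Gap}(\theta_T)\ge7/16>1/3$. $\blacksquare$

## Appendix E. Proof of Proposition 1

It suffices to treat $A\ge9$. Let $Z$ be standard Gaussian in $\mathbb R^A$, so that $\mathbb P(Z\notin\mathcal K)=1/A$.

Harmonicity and homogeneity give $\operatorname{tr}\nabla^2\phi-\langle z,\nabla\phi\rangle=-2\gamma_A\phi$. Being positive, $\phi$ is the Dirichlet ground state of the Ornstein–Uhlenbeck operator on $\mathcal K$. Hence
$$
2\gamma_A=\min_\psi\frac{\mathbb E\|\nabla\psi(Z)\|^2}{\mathbb E\psi(Z)^2},
$$
where $\psi$ ranges over nonzero Gaussian Sobolev functions that vanish outside $\mathcal K$. The minimum is attained at $\phi$.

*Upper bound.* Let $q=\log A$, $\varepsilon=q^{-1/2}$ and $\psi=\min\{1,\Lambda_+/\varepsilon\}$. A change of measure and Hölder's inequality give
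$$
\mathbb P(\Lambda(Z)\le\varepsilon)=\mathbb E\big[\mathbf 1_{Z\notin\mathcal K}\,e^{\varepsilon Z_1-\varepsilon^2/2}\big]\le A^{-1+1/q}e^{(q-1)\varepsilon^2/2}\le\frac{e^{3/2}}A .
$$
So $\mathbb E\psi^2\ge1/2$ and $\mathbb E\|\nabla\psi\|^2\le9\log A/A$. This gives $\gamma_A\le9\log A/A$.

*Lower bound.* We use a standard capacity argument, as in Barthe and Roberto (2003). Let $\mathcal D=\mathbb E\|\nabla\phi(Z)\|^2$, and let $m$ be a median of $\phi(Z)$. The Gaussian Poincaré inequality gives $\operatorname{Var}\phi\le\mathcal D$. A median is within one standard deviation of the mean, so $\mathbb E\phi^2\le3\mathcal D+2m^2$.

The function $\psi=(m-\phi)_+$ equals $m$ outside $\mathcal K$ and is positive with probability at most $1/2$. Let $g$ equal $\log(A/2)$ outside $\mathcal K$, zero on the rest of $\{\psi>0\}$, and $-\infty$ elsewhere. Then $\mathbb Ee^g\le1$. The variational formula for entropy and the Gaussian logarithmic Sobolev inequality give
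$$
\frac{m^2\log(A/2)}{A}=\mathbb E[\psi^2g]\le\operatorname{Ent}(\psi^2)\le2\mathcal D .
$$
Therefore $1/(2\gamma_A)=\mathbb E\phi^2/\mathcal D\le3+4A/\log(A/2)$. $\blacksquare$
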